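# A Short Proof of the Equivalence between Nonlinear Integer Programming and Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Gao and Zhu proved that a feasible integer program with continuous data, on a bounded box with integer vertices, can be solved by minimizing a sufficiently penalized function over the box and rounding the minimizer. We prove this theorem with one comparison of objective values and the fact that a closed set lies at positive distance from a finite set disjoint from it. The proof needs no auxiliary lemma and no passage to a limit. It applies to lower semicontinuous data and to every positive power of the sine penalty, and for the original penalty its threshold is no larger than theirs. Their two equivalence theorems for Lipschitz objectives follow from the same comparison.

*Key words:* Integer programming, Global optimization, Penalty function, Rounding.

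## 1. Introduction

An integrality constraint can be replaced by a penalty that vanishes exactly at the integer points, which makes the methods of continuous global optimization available. Ge and Huang [1989] took this approach for twice continuously differentiable data, and Lucidi and Rinaldi [2010] studied a range of exact penalties. The main result of Zhang, Gao and Zhu [1999], cited below as ZGZ, treats the general constrained problem on a box and assumes only continuity. For large penalty parameters, every global minimizer of the penalized problem rounds to an optimal solution of the integer program (ZGZ, Theorem 4.2 together with Theorem 3.1).

We know two earlier routes to this theorem. Both first remove the constraints by a penalty, as we also do.

The proof in ZGZ introduces ε-integer points, estimates the sine linearly, bounds the penalty away from the lattice, and localizes the minimizers by contradiction. It then combines the gap between the two best objective values with a modulus of continuity.

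The second route is the classical convergence argument for penalty methods (see Luenberger and Ye [2008], or Theorem 5 of Quintero, Vera and Zuluaga [2024], who also study the rounding of binary variables). One supposes that rounding fails along a sequence of parameters tending to infinity and extracts a convergent subsequence of minimizers. One then shows that the limit is integral, that it is optimal, and that the roundings eventually equal it. This gives a threshold but no value for it.

Our proof, in Section 3, is direct. A penalized minimizer lies in the set where the objective is at most the integer optimum. That set is closed and contains no non-optimal integer point, so it stays a distance ρ > 0 from all such points. A large penalty puts the minimizer closer than ρ to some integer point, which must therefore be optimal. The objective gap, the modulus of continuity, the linear estimate of the sine and the subsequences are all unnecessary. The linear estimate returns only when we compare our threshold with that of ZGZ.

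The ingredients are not new. Comparing a penalized minimizer with a constrained optimum is a standard step, used in both routes above. ZGZ obtain, within their proof, neighbourhoods of the non-optimal integer points on which the objective exceeds the optimum. Thresholds given by an objective range divided by a least penalty occur in ZGZ and in Quintero, Vera and Zuluaga [2024, Lemma 2 and Theorem 3]. The simplification comes from defining ρ by the sublevel set, after which the standard comparison finishes the proof.

Section 2 fixes notation and, for completeness, derives the two Lipschitz theorems of ZGZ from one inequality. For the first of them this is the exact penalty argument of Clarke [1983, Proposition 2.4.3] (see also Chen, Lu and Pong [2014, Lemma 3.1]). ZGZ argue in essentially the same way, and we claim no new proof of that case. Section 4 gives two examples showing the limits of the main theorem.

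## 2. Unconstrained Case

Throughout, $X=\prod_{i=1}^n[a_i,b_i]$ with integers $a_i\le b_i$, and $X_I=X\cap\mathbb Z^n$. For $k>0$ put

$$q_k(x)=\sum_{i=1}^n|\sin\pi x_i|^k .$$

A *rounding* of $x\in X$ is a point $z$ obtained by replacing each coordinate with a nearest integer. Then $\|x-z\|_\infty\le 1/2$, and $z\in X_I$ because the $a_i,b_i$ are integers. By periodicity,

$$q_k(x)=\sum_{i=1}^n\sin^k(\pi|x_i-z_i|)\ \ge\ \sin^k(\pi\|x-z\|_\infty). \tag{2.1}$$

We first compare the problems

$$(UP)_I\ \begin{cases}\min & f(x)\\ \text{s.t.} & x\in X_I,\end{cases}
\qquad\qquad
(UP_\nu)\ \begin{cases}\min & f(x)+\nu q_k(x)\\ \text{s.t.} & x\in X.\end{cases}$$

Let $f^*$ and $G$ be the optimal value and the optimal set of $(UP)_I$.

**Theorem 2.1.** *Let $k\in\{1,2\}$ and $L\ge0$, and suppose that $|f(x)-f(y)|\le L\|x-y\|_k$ on $X$.*

(i) *If $k=1$ and $\nu>L/2$, then the optimal set of $(UP_\nu)$ is $G$.*

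(ii) *Let $k=2$, and let $\delta>0$ satisfy $f\ge f^*+\delta$ on $X_I\setminus G$. If $\nu>L^2/(16\delta)$, then every rounding $z$ of every optimal solution $x$ of $(UP_\nu)$ lies in $G$. If also $|f|\le M$ on $X$ and $\nu>8M$, then $\|x-z\|_\infty<1/6$.*

*Proof.* Let $x$ be any optimal solution of $(UP_\nu)$; one exists by compactness. Let $z$ be a rounding of $x$ and put $t=\|x-z\|_k$. Comparison with a point of $G$ gives $f(x)+\nu q_k(x)\le f^*$. By concavity, $\sin\pi s\ge2s$ on $[0,1/2]$, so the equality in (2.1) gives $q_k(x)\ge(2t)^k$. Hence

$$0\le f(z)-f^*\le Lt-\nu(2t)^k. \tag{2.2}$$

In case (i), this forces $t=0$ and $x=z\in G$. The optimal value of $(UP_\nu)$ is then $f^*$, and every point of $G$ attains it.

In case (ii), $Lt-4\nu t^2\le L^2/(16\nu)<\delta$, so $z\in G$. Under the additional assumptions,

$$\nu\sin^2(\pi\|x-z\|_\infty)\le f^*-f(x)\le2M<\nu/4,$$

so $\|x-z\|_\infty<1/6$. □

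**Remark.** Since $\|\cdot\|_\infty\le\|\cdot\|_2\le\|\cdot\|_1$, a Lipschitz constant for the maximum norm, as used in ZGZ, is admissible in both cases. Thus (i) and (ii) contain Theorems 2.1 and 2.4 of ZGZ with their constants.

## 3. General Integer Program

This section uses only the notation of Section 2 and (2.1). The problem is now

$$(P)_I\ \begin{cases}\min & f(x)\\ \text{s.t.} & x\in S_I=\{y\in X_I:\ g_j(y)\le0,\ j=1,\dots,m\},\end{cases}$$

where $S_I\neq\emptyset$ and $f,g_1,\dots,g_m:X\to\mathbb R$ are lower semicontinuous. From here on, $f^*$ and $G$ denote the optimal value and the optimal set of $(P)_I$.

We penalize the constraints as ZGZ do. Put $p=\sum_j\max(0,g_j)$. Take constants with $\underline f\le f\le\overline f$ on $X_I$, and $m_I>0$ with $p\ge m_I$ on $X_I\setminus S_I$. Fix

$$\mu>\frac{\overline f-\underline f}{m_I},\qquad F=f+\mu p .$$

For $k>0$, the continuous problem is

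$$(P_\nu)\ \begin{cases}\min & F(x)+\nu q_k(x)\\ \text{s.t.} & x\in X.\end{cases}$$

Both $F$ and $F+\nu q_k$ are lower semicontinuous, so they attain their minima on $X$. Define

$$A=\{x\in X:F(x)\le f^*\},\qquad D=f^*-\min_XF,\qquad \rho=\min\Big\{\tfrac12,\ \operatorname{dist}(A,\,X_I\setminus G)\Big\}.$$

The distance is taken in the maximum norm, and is $+\infty$ if $X_I=G$. Since $F=f^*$ on $G$, we have $D\ge0$.

**Theorem 3.1.** *Under these assumptions, $\rho>0$. If*

$$\nu>\frac{D}{\sin^k(\pi\rho)},$$

*then for every optimal solution $x$ of $(P_\nu)$, the rounding $z$ of $x$ satisfies $\|x-z\|_\infty<\rho$ and is an optimal solution of $(P)_I$.*

*Proof.* Every $y\in X_I\setminus G$ has $F(y)>f^*$. Indeed, $F(y)=f(y)>f^*$ if $y$ is feasible, and $F(y)\ge\underline f+\mu m_I>\overline f\ge f^*$ otherwise. So the finite set $X_I\setminus G$ is disjoint from the closed set $A$, and $\rho>0$.

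Comparing $x$ with a point of $G$ and using (2.1), we get

$$\nu\sin^k(\pi\|x-z\|_\infty)\ \le\ \nu q_k(x)\ \le\ f^*-F(x)\ \le\ D\ <\ \nu\sin^k(\pi\rho). \tag{3.1}$$

The left side is nonnegative, so $x\in A$. The sine increases on $[0,\pi/2]$, so $\|x-z\|_\infty<\rho$. By the definition of $\rho$, $z\in G$. □

As $\rho\le1/2$, the point $z$ is the unique nearest integer point to $x$. We next check that the theorem contains the result of ZGZ, including the value of the threshold that their proof provides.

**Corollary 3.2** (ZGZ, Theorems 3.1 and 4.2). *In the setting above, let $f,g_1,\dots,g_m$ be continuous, let $k=1$, and let $|F|\le M$ on $X$.*

(i) *The problem $\min_{X_I}F$ has optimal value $f^*$ and optimal set $G$.*

(ii) *If $0<\varepsilon\le\rho$ and $\nu>M/\varepsilon$, then every optimal solution of $(P_\nu)$ has its nearest integer point in $G$.*

(iii) *Let $\delta>0$ satisfy $F\ge f^*+\delta$ on $X_I\setminus G$. Let $\varepsilon(\delta)\in(0,1/2)$ be chosen as in ZGZ, so that $|F(x)-F(y)|<\delta$ whenever $x\in X$, $y\in X_I$ and $\|x-y\|_\infty\le\varepsilon(\delta)$. Then $\varepsilon(\delta)\le\rho$, so* (ii) *applies to it.*

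*Proof.* (i) We have seen that $F=f^*$ on $G$ and $F>f^*$ on $X_I\setminus G$.

(ii) By concavity of the sine, $\nu\sin\pi\rho\ge2\nu\rho>2M\ge D$, so Theorem 3.1 applies.

(iii) If $x\in X$ is within $\varepsilon(\delta)$ of some $y\in X_I\setminus G$, then $F(x)>F(y)-\delta\ge f^*$, so $x\notin A$. □

**Remark 1.** The proof of Theorem 3.1 uses the optimality of $x$ only through $F(x)+\nu q_k(x)\le f^*$. The conclusion therefore holds for every $x\in X$ that satisfies this inequality.

**Remark 2.** Like $\delta$ and $\varepsilon(\delta)$ in ZGZ, the numbers $\rho$ and $D$ may be hard to compute. In the condition on $\nu$, one may replace $\rho$ with any positive lower bound and $D$ with any upper bound.

## 4. Examples

Both examples have $X=[0,1]$ and no constraints, so $F=f$.

**Example 1.** For $D>0$ and $0<\rho<1/2$, the threshold in Theorem 3.1 is the smallest one that depends only on $D$, $\rho$ and $k$.

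Let $0<\nu<D/\sin^k(\pi\rho)$, and choose $t\in(\rho,1/2)$ with $\nu\sin^k(\pi t)<D$. Let $f$ be the piecewise linear function through

$$(0,1),\quad(\rho,0),\quad(t,-D),\quad(1/2,0),\quad(1,0).$$

Then $f^*=0$, $G=\{1\}$ and $A=[\rho,1]$, so this problem has the prescribed $D$ and $\rho$. The function $f+\nu q_k$ is negative at $t$ and nonnegative on $[1/2,1]$. All its minimizers thus lie in $[0,1/2)$ and round to the non-optimal point $0$.

**Example 2.** For continuous data and $k\ge1$, rounding cannot be omitted.

Let $f(x)=2x-\sqrt x$, so that $f^*=0$. For every $\nu>0$ and all sufficiently small $x>0$,

$$f(x)+\nu q_k(x)\le(2+\nu\pi)x-\sqrt x<0.$$

Hence no optimal solution of $(P_\nu)$ is an integer, however large $\nu$ is.
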